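# Agnostic Learning with Categorical and Numerical Features at the Refutation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning when each example has $k$ categorical features, each taking $n$ values, and $d$ numerical features. The benchmark is the best Boolean function of $s$ halfspaces, with no assumption on the weights, the margin or the distribution. This includes every constant-size ReLU network that reads the numerical features and arbitrary embeddings of the categorical ones. For fixed $k,d,s$ and $\delta>0$, we give a polynomial time algorithm that reaches error $\mathrm{opt}+\epsilon$ from $n^{k/2+\delta}\,\mathrm{poly}(1/\epsilon)$ examples. When numerical features are present, we know of no earlier bound below $n^k$, even for $k=2$. The exponent $k/2$ is optimal unless random $k$-XOR can be refuted from polynomially fewer clauses than is currently possible. The special case $k=3$, $d=0$, $s=1$ confirms the exponent conjectured by Daniely, Linial and Shalev-Shwartz.

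The proof constructs an efficiently computable bound on the Rademacher complexity. Its main step uses spatial coupling, a technique from coding theory, to write a weight as a sum of two shares, neither of which reveals much about which weight it is.

## 1 Introduction

Much of the data used for prediction comes in tables. Some columns name one item out of many, and others hold numbers. To predict whether an offer will be accepted, for example, we might record the customer, the product and the store, together with the price. The standard model gives a weight to every customer, product and store, adds a multiple of the price, and thresholds the sum. More elaborate models feed several such sums into a small network. These models have $O(n)$ parameters, so $O(n)$ examples suffice statistically. But they never fit the data exactly, and then finding the best one is intractable. How many examples does an *efficient* algorithm need in order to predict as well as the best model?

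With $k$ categorical columns there is an obvious algorithm. Treat each of the $n^k$ combinations of categories as a separate problem in constant dimension, and solve it by enumeration. This takes about $n^k$ examples.

More is known when there are no numerical columns. Daniely, Linial and Shalev-Shwartz [DLS] studied this case under the name of halfspaces over sparse vectors. Using the matrix prediction algorithm of Hazan, Kale and Shalev-Shwartz [HKS], they obtained $\tilde O(n/\epsilon^2)$ examples for $k=2$ and $\tilde O(n^2/\epsilon^2)$ for $k=3$. Grouping the columns in two extends this to $\tilde O(n^{\lceil k/2\rceil}/\epsilon^2)$. For $k=3$ they also showed that an exponent below $3/2$ would give new algorithms for refuting random 3-SAT. They asked for the gap to be closed, and conjectured that $\tilde O(n^{3/2}/\epsilon^2)$ examples suffice.

These upper bounds rest on the fact that the matrix $\mathrm{sign}(a_i+b_j)$ has a factorization of logarithmic norm, because only the order of the weights matters. A single numerical feature destroys this argument. The label is now $\mathrm{sign}(a_i+b_j+z)$, the distribution can put every example as close to the boundary as it likes, and every digit of the weights may matter.

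We show that the exponent is nevertheless $k/2$, for even and odd $k$, with numerical features, and for networks as well as single halfspaces.

### 1.1 Our Results

An instance is a point $x=(i_1,\dots,i_k,z)\in[n]^k\times\mathbb Q^d$. A *halfspace* is the indicator of
$$w_1(i_1)+\dots+w_k(i_k)+\langle\omega,z\rangle\ge0,$$
where $w_1,\dots,w_k:[n]\to\mathbb R$ and $\omega\in\mathbb R^d$ are arbitrary. Let $\mathcal H$ be the class of $\pm1$-valued functions of $s$ halfspaces. For a distribution on labeled examples $(x,y)$, put $\mathrm{err}(h)=\Pr[h(x)\ne y]$ and $\mathrm{opt}=\inf_{h\in\mathcal H}\mathrm{err}(h)$.

**Theorem 1.1 (Main theorem).** *Fix $k\ge2$, $d\ge0$, $s\ge1$ and $\delta>0$. There are a constant $C$ and an algorithm with the following guarantee, for every distribution and every $\epsilon\in(0,1)$. The algorithm draws $n^{k/2+\delta}(2/\epsilon)^C$ examples and runs in time polynomial in their bit length. It outputs a hypothesis that can be evaluated in polynomial time and that, with probability at least $9/10$, has error at most $\mathrm{opt}+\epsilon$.*

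The hypothesis need not belong to $\mathcal H$. For $k=2$, the dependence on $n$ is within a factor $n^\delta$ of the information-theoretic optimum.

**Corollary 1.2.** *The same guarantee holds against networks with a fixed number of ReLU and threshold units, whose input consists of $z$ and embeddings of $i_1,\dots,i_k$. The embeddings may have any dimension, and no norm is bounded.*

**Corollary 1.3.** *Halfspaces over $k$-sparse vectors in $\{-1,0,1\}^n$ are agnostically learnable in polynomial time from $n^{k/2+\delta}(2/\epsilon)^C$ examples.*

The exponent cannot be lowered without progress on a well-studied problem.

**Theorem 1.4 (informal).** *If $n^{k/2-\delta}$ examples suffice in polynomial time for every constant $\epsilon$, even when $d=0$ and $s=1$, then random $k$-XOR formulas with $n^{k/2-\delta/2}$ clauses can be refuted in polynomial time.*

Our results determine the exponent of $n$ and nothing finer. The constant $C$ and the degree of the running time depend on $k,d,s,\delta$ and are very large. In particular, we do not obtain the polylogarithmic overhead or the $1/\epsilon^2$ rate in the conjecture of [DLS].

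### 1.2 Our Approach

To learn, it is enough to certify that no hypothesis correlates with random labels. Barak and Moitra [BM] used this link between Rademacher complexity and refutation for tensor completion, and Kothari and Livni [KL] developed it in general. We group the categorical features into three, so that the examples become triples in a hypergraph.

The usual refutation of 3-XOR [CGL, BM, AGK] multiplies two constraints that share a vertex. The shared variable cancels, leaving a matrix whose norm can be bounded. For thresholds this fails twice. The shared weight does not cancel, and the numerical features make the remaining expression depend on more than the row and the column.

We handle the second problem by repeated sampling. Each weight is replaced by the threshold of a sampled example, which contracts the graph. After a constant number of rounds, all dependence on the numerical features lies in an explicit list of functions.

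For the first problem, call a triple *tight* if it lies closer to the boundary than the triples we wish to classify. A tight triple approximately expresses the weight of one vertex through the other two. Iterating gives a tree that expresses the shared weight through its leaves. We color the leaves red and blue, and add the red ones to the row index and the blue ones to the column index. This is affordable if neither color says much about the root. We show that such colorings exist in any hypergraph that passes a certain density test, and that $n^{k/2+\delta}$ examples can always be partitioned, up to a small remainder, into easy stars and dense pieces that pass it.

### Organization

Section 2 reduces learning to the construction of a certificate. Section 3 treats thresholds on bipartite graphs. Section 4 constructs the colored trees, and Section 5 uses them to eliminate the shared vertex. Section 6 bounds the resulting matrix and proves the upper bounds. Section 7 proves the lower bound.

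## 2 Learning and Refutation

Group the categorical features into blocks of sizes $\lfloor k/2\rfloor$, $\lfloor k/2\rfloor$ and $k\bmod 2$. Their values form disjoint vertex classes $V_1,V_2,V_3$ with $|V_1||V_2||V_3|=n^k$. Let $V$ be the union of the classes, and let $N=|V|\le3n^{k/2}$.

An unlabeled example is now a *triple* $e$, with vertices $e_c\in V_c$ and a vector $z_e$. Different examples count as different triples even when their vertices agree. A halfspace is the indicator of $u_e\ge0$, where
$$u_e=w(e_1)+w(e_2)+w(e_3)+\langle\omega,z_e\rangle .$$
An *intersection* is a product of $s$ halfspaces. Throughout, $\sigma$ is a vector of independent uniform signs and logarithms are to base two.

**Definition 2.1.** A *certificate of cost $\kappa$* for a set $E$ of triples is a random convex function $\Phi:[-1,1]^E\to\mathbb R$ such that

1. $\mathbb E\,\Phi(\sigma)\le\kappa$, and
2. for every fixed intersection $f$, $\ \mathbb E\sup_\tau\big(|\langle\tau,f\rangle|-\Phi(\tau)\big)\le\kappa$.

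We require that $\Phi$ be the value of a semidefinite program, constructed from $E$ in randomized polynomial time.

Certificates for disjoint sets can be added, and their costs add. The zero function has cost $|E|$.

**Lemma 2.2.** *If every set of $m$ triples has a certificate of cost $\epsilon m$, then $\mathcal H$ can be learned to error $\mathrm{opt}+O(\epsilon)$ in polynomial time from $m\cdot\mathrm{poly}(1/\epsilon)$ examples.*

*Proof.* We use the classical minimax forecaster [Cov, CS]. Draw $(x_1,y_1),\dots,(x_m,y_m)$ and build $\Phi$ from the instances. Define
$$\Psi(\sigma)=\min_{\tau\in[-1,1]^m}\ 3^s\Phi(\tau)+\|\sigma-\tau\|_1 .$$
This is a convex program. The function $\Psi$ is 1-Lipschitz in each coordinate, and $\mathbb E\Psi(\sigma)\le3^s\epsilon m$.

Each $h\in\mathcal H$ is a linear combination of intersections whose coefficients have absolute sum at most $3^s$. Also $\langle y,h\rangle\le\langle\tau,h\rangle+\|y-\tau\|_1$. Hence $\mathbb E\Psi(y)\ge\mathbb E\langle y,h\rangle-3^s\epsilon m$. Let
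$$p_t=\tfrac12\big(\Psi(y_{<t},1,\sigma_{>t})-\Psi(y_{<t},-1,\sigma_{>t})\big)\in[-1,1].$$
Then $y_tp_t=\Psi(y_{\le t},\sigma_{>t})-\mathbb E_{\sigma_t}\Psi(y_{<t},\sigma_{\ge t})$. Summing over $t$ gives
$$\mathbb E\sum_ty_tp_t=\mathbb E\Psi(y)-\mathbb E\Psi(\sigma)\ge\mathbb E\langle y,h\rangle-O(\epsilon m).$$

The learner fixes the sample, all its coins, a uniform $t\in[m]$ and a uniform $\xi\in[-1,1]$. On input $x$, its hypothesis replaces $x_t$ by $x$, recomputes $p_t$ and returns $\mathrm{sign}(p_t-\xi)$. Since $p_t$ does not use $y_t$, the expected error is at most $\mathrm{opt}+O(\epsilon)$. Computing $\Psi$ to additive accuracy $\epsilon$ preserves this.

By Markov's inequality, a run has error at most $\epsilon$ above its expectation with probability $\Omega(\epsilon)$. Repeat $O(1/\epsilon)$ times and select a hypothesis on fresh examples. ∎

## 3 Thresholds on Bipartite Graphs

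A *bipartite instance* is a finite set $G$ of edges with nonnegative weights $\mu(g)$ of total at most one. Each edge has a left endpoint, a right endpoint and a vector $z_g\in\mathbb Q^d$. Parallel edges are allowed. A *threshold* is a function
$$\phi(g)=\mathbf 1\big[a(\mathrm{left}\,g)+b(\mathrm{right}\,g)+\langle\omega,z_g\rangle\ge0\big].$$
A *dictionary* $\mathcal D$ is a list of functions $G\to\{0,1\}$. A *term* is a product $x(\mathrm{left}\,g)\,y(\mathrm{right}\,g)\,\psi(g)$, where $\psi\in\mathcal D$ and $x,y$ are arbitrary $\{0,1\}$-valued functions.

**Lemma 3.1.** *For every $\gamma>0$ there is a constant $C$ with the following property. Given an instance with at most $N$ right vertices, a randomized algorithm outputs a dictionary in time polynomial in the instance size, $N$ and $1/\epsilon$. For every fixed threshold $\phi$ there is a sum $\tilde\phi$ of at most $N^\gamma(2/\epsilon)^C$ terms with*
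$$0\le\tilde\phi\le\phi,\qquad\mathbb E\sum_g\mu(g)\big(\phi(g)-\tilde\phi(g)\big)\le\epsilon .$$

The repeated sampling in the proof resembles the spanner construction of Baswana and Sen [BS].

*Proof.* We prove the claim for instances with fewer than $N^{r\gamma}$ right vertices, by induction on $r$. For $r=0$ there are no edges. In the inductive step it suffices to achieve error $8\epsilon$. Put
$$p=\epsilon N^{-\gamma},\qquad B=4N^\gamma/\epsilon^3,\qquad P=\lceil2/\epsilon^3\rceil .$$

Let $\theta_g=-b(\mathrm{right}\,g)-\langle\omega,z_g\rangle$. An edge at the left vertex $u$ is *on*, meaning $\phi(g)=1$, exactly when $\theta_g\le a(u)$.

We use the following observation twice. Suppose we have a measure on some edges at $u$, and a list of such edges. Replace $a(u)$ by the largest listed $\theta_g$ that is on, or by $-\infty$ if there is none. This only turns edges off. If the on edges have mass less than $\epsilon$, we lose less than $\epsilon$. Otherwise let $J$ be the smallest set of the form $\{g:\theta^*\le\theta_g\le a(u)\}$ with mass at least $\epsilon$. We again lose less than $\epsilon$, provided the list meets $J$.

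Let $\mu_u$ be $\mu$ conditioned on the left endpoint $u$. A *bundle* consists of all edges with the same two endpoints. It is *heavy* if its $\mu_u$-mass is at least $1/B$, and *light* otherwise.

*Heavy bundles.* Sample $P$ edges $g_1,\dots,g_P$ from each heavy bundle, according to $\mu$. Apply the observation to the normalized measure on the bundle. The expected total loss is at most $2\epsilon$. Within a bundle, $\theta_g\le\theta_{g_j}$ is equivalent to $\langle\omega,z_g-z_{g_j}\rangle\ge0$. So for all $i\le B$, $j\le P$ and $\omega$, we add to the dictionary the function
$$\mathbf 1[g\text{ lies in the }i\text{-th heavy bundle of its left endpoint}]\cdot\mathbf 1[\langle\omega,z_g-z_{g_j}\rangle\ge0].$$
As $\omega$ varies there are $O(|G|^d)$ such functions for each $i,j$. They can be listed by enumerating the faces of a hyperplane arrangement. For each $i$ the best $j$ is a function of $u$, so $BP$ terms suffice.

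*Light bundles.* Put each right vertex into a set $S$ independently with probability $p$. If $S$ contains more than an $N^{-\gamma}$ fraction of the right vertices, which has probability at most $\epsilon$, give up on the light edges. Otherwise, for each $u$ sample $g_1(u),\dots,g_P(u)$ from $\mu_u$ conditioned on being light and ending in $S$, whenever this event has positive mass.

Apply the observation to $\mu_u$ restricted to light edges.

- By Chebyshev's inequality, the edges of $J$ that end in $S$ have mass at least $p\epsilon/2$, except with probability $4/(p\epsilon B)=\epsilon$.
- By Markov's inequality, the light edges that end in $S$ have mass at most $p/\epsilon$, except with probability $\epsilon$.
- When both bounds hold, the list misses $J$ with probability at most $(1-\epsilon^2/2)^P\le\epsilon$.

The expected loss on light edges is therefore at most $5\epsilon$.

For each $j$ it remains to represent the comparison $\theta_g\le\theta_{g_j(u)}$, which reads
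$$b(\mathrm{right}\,g)-b(\mathrm{right}\,g_j(u))+\langle\omega,z_g-z_{g_j(u)}\rangle\ge0 .$$
This is a threshold on a known instance, in which $g$ has left endpoint $\mathrm{right}\,g$ and right endpoint $\mathrm{right}\,g_j(u)\in S$. Since $|S|<N^{(r-1)\gamma}$, we can apply the inductive hypothesis with error $\epsilon/P$. Extend the resulting dictionary by zero to the other edges.

The new right endpoint is a function of $u$. So a term of the new instance, multiplied by the indicator that $j$ is the best choice at $u$, is a term of the original instance. The total error is at most $8\epsilon$. The number of terms satisfies $R_r(8\epsilon)\le BP+P\,R_{r-1}(\epsilon/P)$, which gives the claimed bound at $r=\lfloor1/\gamma\rfloor+1$. ∎

Products behave as expected. If $t$ thresholds are each approximated with $R$ terms and error $\epsilon$, their product is approximated with $R^t$ terms and error $t\epsilon$, over the dictionary of products.

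The lemma already handles pairs of vertices that occur often. A *star* is a set of $T$ triples that share two vertices.

**Corollary 3.2.** *There is $T=N^{2s\gamma}(2/\epsilon)^{O(1)}$ such that, if $m\ge T(N+\log m)$, every disjoint union of stars with at most $m$ triples has a certificate of cost $O(\epsilon m)$.*

*Proof.* View each triple as an edge of weight $1/m$ from its star to its remaining vertex. Halfspaces become thresholds. So an intersection is within expected $\ell_1$ distance $s\epsilon m$ of a sum of $R^s$ terms, where $R=N^\gamma(2/\epsilon)^C$.

Let $\Phi(\tau)$ be $R^s$ times the maximum of $\sum_e\tau_e\psi(e)\langle X_{\mathrm{left}\,e},Y_{\mathrm{right}\,e}\rangle$, over $\psi\in\mathcal D$ and vectors of length at most one. This gives the second property of a certificate. Grothendieck's inequality replaces the vectors by signs at the cost of a constant factor. The maximal inequality for subgaussian variables then gives
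$$\mathbb E\Phi(\sigma)=O\Big(R^s\sqrt{m\,(m/T+N+\log|\mathcal D|)}\Big).$$
Take $T=\lceil R^{2s}/\epsilon^2\rceil$, and note that $\log|\mathcal D|=O(\log m)$. ∎

## 4 Splitting a Vertex into Two Shares

This section concerns only the hypergraph, and ignores weights and numerical features.

### 4.1 Trees and Stability

For a nonempty set $F$ of triples, let $V_c(F)$ be the set of class $c$ vertices that occur in it, and let $\mathrm{vol}(F)=\prod_c|V_c(F)|$.

A *shape* for class $c$ is a red leaf, a blue leaf, or a pair of shapes for the other two classes. We *grow* a shape in $F$ from a vertex $v$ as follows. If the shape is a leaf, place $v$ there. Otherwise choose a uniform triple of $F$ containing $v$, and grow the two subshapes independently from its other two vertices.

Given one shape for each class, the *$F$-process* chooses a uniform $e\in F$ and grows the three shapes independently from $e_1,e_2,e_3$. Every triple in the resulting tree is uniformly distributed on $F$. We write $\theta$ for the list of vertices at the red leaves. If the shapes have depth at most $h$, the tree has at most $M=3\cdot2^h$ triples and at most $M$ leaves.

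**Definition 4.1.** Take three shapes of depth at most $h$ and a possible value of $\theta$ in the $E$-process. Sort each $V_c(E)$ by decreasing $\Pr[e_c=v\mid\theta]$. A *test box* is a product of three initial segments of these orders. We call $E$ *$(\eta,h)$-stable* if no restriction of $E$ to a test box has a larger value of $|E|/\mathrm{vol}(E)^{1/2+\eta}$.

For constant $h$, all test boxes can be listed in polynomial time. Searching for dense subgraphs by fixing the leaves of a tree is an idea of Bhaskara et al. [BCCFV].

Identify the vertices with the basis vectors of $\mathbb Z^V$. A *derivation* of $v$ is a tuple $(\alpha,\beta,\zeta)\in\mathbb Z^V\times\mathbb Z^V\times\mathbb Z^E$ with
$$v=\alpha+\beta+\sum_e\zeta_e\,(e_1+e_2+e_3).$$
Its *size* is the largest of the three $\ell_1$ norms. It *lies in $F$* if $\zeta$ is supported on $F$. A tree grown from $v$ gives a derivation, by repeatedly writing a vertex as its triple minus the other two vertices. Here $\alpha$ is the signed sum of the red leaves and $\beta$ is that of the blue leaves.

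**Theorem 4.2.** *For all $\eta,\gamma\in(0,1/2]$ there are constants $h,M,C$ with the following property. Let $E$ be $(\eta,h)$-stable and let $\rho\in(0,1]$. In polynomial time one can compute a probability measure $\nu$ on vectors of $\ell_1$ norm at most $M$, and for each vertex $v$ of $E$ a sub-probability measure $\pi_v$ on derivations of $v$ of size at most $M$, such that:*

*(a) Under each $\pi_v$, the marginals of $\alpha$ and of $\beta$ are pointwise at most $L\nu$, where $L=N^\gamma(2/\rho)^C$.*

*(b) Every $F\subseteq E$ with $|F|\ge\rho|E|$ contains a triple whose three vertices all satisfy $\pi_v[\text{the derivation lies in }F]\ge(\rho/2)^C$.*

The measures do not depend on $F$. This is essential, because $F$ will be a set of tight triples that the algorithm cannot identify.

The proof compares two inequalities for the information carried by $\theta$. The first comes from stability.

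**Lemma 4.3.** *Let $E$ be $(\eta,h)$-stable, and let $F\subseteq E$ have $|F|\ge\rho|E|$. For any shapes of depth at most $h$, the $F$-process satisfies*
$$\big(\tfrac12+\eta\big)\sum_cI(e_c;\theta)\le I(e;\theta)+(3M+1)\log(1/\rho)+O(\log\log 4N).$$

*Proof.* We first claim that the relative entropy of the $F$-process with respect to the $E$-process is at most $M\log(1/\rho)$. The root contributes $\log(|E|/|F|)$. Each further triple contributes $\mathbb E\log(\deg_Ev/\deg_Fv)$, where $v$ has probability $\deg_Fv/|F|$. By Jensen's inequality this is at most $\log(|E|/|F|)$.

Let $r_c$ be the position of $e_c$ in the order of Definition 4.1. Since $r_c\le1/\Pr_E[e_c\mid\theta]$, the claim gives
$$\mathbb E_F\log r_c\le H_F(e_c\mid\theta)+M\log(1/\rho).$$

The three integers $\lceil\log r_c\rceil$ have entropy $O(\log\log4N)$. Together with $\theta$, they confine $e$ to a test box with sides at most $2r_c$. By stability, this box contains at most $|E|\prod_c(2r_c/|V_c(E)|)^{1/2+\eta}$ triples. Therefore
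$$H_F(e\mid\theta)\le\log|E|-\big(\tfrac12+\eta\big)\sum_c\big(\log|V_c(E)|-H_F(e_c\mid\theta)\big)+3M\log(1/\rho)+O(\log\log4N).$$
Each summand is at least $I(e_c;\theta)$, and $H_F(e\mid\theta)=\log|F|-I(e;\theta)$. ∎

### 4.2 Spatial Coupling

The second inequality goes in the opposite direction. It holds in every hypergraph, for suitably chosen shapes.

**Lemma 4.4.** *Let $F$ be nonempty, let $r\ge1$ be an integer, and put $h=(4r^2+1)r$ and $\Lambda=3\log N$. There are two random choices of three shapes of depth at most $h$ with the following properties, where all information is conditioned on the shapes.*

*(i) The first choice has $\sum_cI(e_c;\theta)\ge2I^*-7\Lambda/r$, where $I^*=I(e;\theta)$.*

*(ii) For the second choice, let $\alpha_c,\beta_c$ be the shares of the tree grown from $e_c$. Then $\sum_c\big(I(e_c;\alpha_c)+I(e_c;\beta_c)\big)\le6I^*$.*

The branches of the tree will perform a random walk on an interval, ending in a blue leaf on exiting to the left and in a red leaf on exiting to the right. This is spatial coupling [KRU]. The telescoping sum below adapts the potential function proofs of threshold saturation [YJNP, KYMP].

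*Proof.* A *channel* $A$ consists of a randomized map $A_c$ on each $V_c(F)$. Write $A'\succeq A$ if each output of $A$ can be simulated from the corresponding output of $A'$. The constant channel $0$ is least and the identity $\mathrm{id}$ is greatest. A *mixture* of channels outputs its random index along with the result.

Let $\langle A,B\rangle_c$ be the mutual information between the outputs of $A_c$ and $B_c$, run independently on $e_c$ for a uniform $e\in F$. Put $\langle A,B\rangle=\sum_c\langle A,B\rangle_c$ and $J(A)=\langle A,\mathrm{id}\rangle\le\Lambda$. The form is symmetric, monotone and bilinear under mixtures, and we extend it to formal differences. If $A'\succeq A$ and $B'\succeq B$, generate $A$ from $A'$ and $B$ from $B'$. The chain rule gives
$$\langle A'-A,B'-B\rangle_c=I(A'_c;B'_c\mid A_c,B_c)\ge0. \tag{1}$$
Applying this also to $\mathrm{id}\succeq A'$ and $A\succeq0$, we get
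$$\langle A'-A,B'-B\rangle\le J(B')-J(B). \tag{2}$$

Let $\mathcal TA$ be the channel that, given $v$, chooses a uniform triple containing $v$ and runs $A$ on the other two vertices. The map $\mathcal T$ is monotone.

Let $\theta=(\theta_1,\theta_2,\theta_3)$ be the outputs of $A$ on $e_1,e_2,e_3$. Given $e_1$, the pair $(\theta_2,\theta_3)$ is an output of $(\mathcal TA)_1$ and is independent of $\theta_1$. The same holds for the other classes, so
$$\sum_cI(e_c;\theta)=J(A)+J(\mathcal TA)-\langle A,\mathcal TA\rangle. \tag{3}$$
Define
$$S(A)=J(A)-I(e;\theta)=I(\theta_1;\theta_2\theta_3)+I(\theta_2;\theta_3).$$
The last expression is valid for any ordering of the classes. Changing $A_1$ affects only its first term, which equals $\langle A,\mathcal TA\rangle_1$. Change the three components one at a time and use (1). This shows that for $A'\succeq A$,
$$S(A')-S(A)\ge\langle A'-A,\mathcal TA\rangle. \tag{4}$$

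*The construction.* Let $U$ be uniform on $\{-r,\dots,r\}$. For integers $x$ and $t\ge0$, set $A^t_x=0$ if $x<-2r^2$ and $A^t_x=\mathrm{id}$ if $x>2r^2$. Let $B^t_x$ be the mixture $A^t_{x+U}$. For $|x|\le2r^2$, set
$$A^0_x=\mathrm{id},\qquad A^{t+1}_x=\mathcal TB^t_x .$$
Read $\mathrm{id}$ as a red leaf and $0$ as a blue leaf. Then each of these channels chooses a random shape of depth at most $t$, grows it, and reports the shape and its red leaves. By induction, $A^t_x$ increases with $x$ and decreases with $t$.

The sum $\sum_{|x|\le2r^2}J(A^t_x)$ lies in $[0,(4r^2+1)\Lambda]$. So for some $t<h$ it drops by at most $\Lambda/r$ in the next step. Fix this $t$, and abbreviate $A_x=A^t_x$, $B_x=B^t_x$ and $A'_x=A^{t+1}_x$.

Similarly, some $X\in\{0,2r,\dots,2r(r-1)\}$ has $J(A_{X+r})-J(A_{X-r})\le\Lambda/r$. Write $A_\pm=A_{X\pm r}$. Our first choice of shapes is the one given by $B_X$.

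*Telescoping.* We have $\mathcal TB_x\succeq A'_x$ for all $x\le2r^2$, and $S(B_x)=0$ for very negative $x$. By (4), (1), (2) and the choice of $t$,
$$S(B_X)\ge\sum_{x\le X}\langle B_x-B_{x-1},A'_{x-1}\rangle\ge\sum_{x\le X}\langle B_x-B_{x-1},A_{x-1}\rangle-\Lambda/r .$$
Let $a(y,y')=\langle A_y-A_{y-1},A_{y'}-A_{y'-1}\rangle$, which is symmetric and nonnegative. The last sum equals
$$\sum_{y,y'}a(y,y')\Pr[y'<y-U\le X].$$
Keep only the terms with $y,y'\le X-r$. Their total $a$-mass is $\langle A_-,A_-\rangle$. By the symmetry of $U$, the probabilities for $(y,y')$ and $(y',y)$ add up to at least $1-1/(2r+1)$. Hence
$$2S(B_X)\ge\langle A_-,A_-\rangle-3\Lambda/r. \tag{5}$$

Both $B_X$ and $\mathcal TB_X=A'_X$ are below $A_+$. So (2) and the choices of $t$ and $X$ give
$$\langle B_X,\mathcal TB_X\rangle\le\langle A_+,A_+\rangle\le\langle A_-,A_-\rangle+2\Lambda/r,\qquad J(\mathcal TB_X)\ge J(B_X)-2\Lambda/r .$$
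Substituting these bounds and (5) into (3) yields
$$\sum_cI(e_c;\theta)\ge2J(B_X)-2S(B_X)-7\Lambda/r,$$
which is (i).

*The second choice.* Use the shapes of $A'_0$. Their red leaves carry information $J(A'_0)\le J(\mathcal TB_X)\le3I^*$. Let $\bar A^t_x$ be the channel that reports the blue leaves in place of the red ones. Since $U$ is symmetric, induction on $t$ gives $\bar A^t_x\preceq A^t_{-x}$. At $x=0$ this bounds the information in the blue leaves by $3I^*$ as well. The shares are functions of the leaves, so (ii) follows. ∎

### 4.3 Proof of Theorem 4.2

Let $r$ be a sufficiently large multiple of $1/(\eta\gamma)$, and take $h$ from Lemma 4.4. Let $\nu$ be the law of a share in the $E$-process, averaged over the class, the color and all shapes of depth at most $h$.

To define $\pi_v$, choose a uniform shape of depth at most $h$ and grow it in $E$ from $v$. Discard the outcome unless, for this shape,
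$$\Pr\nolimits_E[\alpha\mid v]\le L\nu(\alpha)\qquad\text{and}\qquad\Pr\nolimits_E[\beta\mid v]\le L\nu(\beta).$$
Property (a) is immediate.

Now fix $F$ as in (b). Average Lemma 4.3 over the first choice of shapes in Lemma 4.4, and combine it with (i). This gives
$$2\eta I^*\le7\Lambda/r+O\big(\log(1/\rho)+\log\log4N\big).$$
By (ii), we can fix three shapes for which each of the six shares has information at most $6I^*$ about its root. For any of these shares, say $\alpha$ with root $v$,
$$\mathbb E_F\log\frac{\Pr_F[\alpha\mid v]}{\nu(\alpha)}\le6I^*+M\log(1/\rho)+O(1)\le\frac{\gamma}{100}\log N+O(\log(2/\rho)).$$
The first inequality uses the relative entropy bound from the proof of Lemma 4.3.

The negative part of a log-likelihood ratio has expectation at most one. So by Markov's inequality, each of the following events has probability at least $0.99$ in the $F$-process:
$$\Pr\nolimits_F[\alpha\mid v]\le N^\gamma(2/\rho)^{O(1)}\nu(\alpha),\qquad\Pr\nolimits_E[\alpha\mid v]\le100\Pr\nolimits_F[\alpha\mid v],$$
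the same two events for $\beta$, and
$$\Pr\nolimits_E[\text{tree}\mid v]\ge2^{-100}\rho^{100M}\Pr\nolimits_F[\text{tree}\mid v].$$

Over the three classes there are fifteen events. Hence for some $e\in F$ they all hold with conditional probability at least $1/2$. Fix a vertex $v$ of this triple. If $C$ is large enough, the first four events imply that the tree is not discarded. The fifth converts its probability under $F$ into a probability under $E$. There are only constantly many shapes, so (b) follows. ∎

## 5 Eliminating the Shared Vertex

Fix $\gamma\in(0,1/2]$ and set $\eta=\gamma$. We use Theorem 4.2 twice: with $\gamma$, giving constants $h,M,C$, and with a much smaller $\gamma'$, giving $h',M',C'$. Define
$$Q_0=2M'N^{\gamma'}(2/\epsilon)^{2C'},\qquad Q=\lceil Q_0/\epsilon\rceil .$$
We write $\mathrm{poly}(Q)$ for a quantity at most $Q^c$, where $c$ may depend on $\gamma$ and $s$ **but not on $\gamma'$**.

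Throughout this section $E$ is $(\eta,\max(h,h'))$-stable and $|E|\ge Q$. Let $\pi_v$, $\nu$ and $L$ come from Theorem 4.2 with parameters $\gamma$ and $\rho=\epsilon/Q$, and put $p=(\rho/2)^C$. Then $L=N^\gamma\mathrm{poly}(Q)$ and $1/p=\mathrm{poly}(Q)$.

### 5.1 Levels

Fix a halfspace. After a small shift of its bias, we may assume $u_e\ne0$ on $E$. Sort $E$ by increasing $|u_e|$ and cut it into nonempty blocks $E_1,\dots,E_Q$ of size at most $2|E|/Q$. Let $t_q>0$ be the largest $|u_e|$ in $E_q$.

The *level* $\ell(v)$ is the least $q$ such that
$$\pi_v[\text{the derivation lies in }E_1\cup\dots\cup E_q]\ge p,$$
or $\infty$ if there is none. A triple in $E_q$ is *exceptional* if it has a vertex of level greater than $q$, or two vertices of level exactly $q$.

**Lemma 5.1.** *At most $10\epsilon|E|$ triples are exceptional.*

*Proof.* Fewer than $\rho|E|$ triples of $E_q$ have a vertex of level greater than $q$. Otherwise Theorem 4.2(b), applied to those triples, would give a contradiction. This accounts for at most $\epsilon|E|$ triples in all.

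Next fix two classes $c\ne c'$. Let $\lambda_q$ be the linear functional on $\mathbb Z^V$ that is $1$ on class $c$ vertices of level $q$, is $-1$ on class $c'$ vertices of level $q$, and is zero on other vertices. Take $\pi'_v$ and $\nu'$ from Theorem 4.2 with parameters $\gamma'$ and $\epsilon$.

Call $q$ *frequent* if $\nu'[\lambda_q\ne0]\ge M'/Q_0$. A vector in the support of $\nu'$ involves at most $M'$ vertices, so at most $Q_0$ values of $q$ are frequent. Their blocks contain at most $2\epsilon|E|$ triples.

Let $F$ consist of the triples $e\in E_q$, over all $q$ that are not frequent, with $\ell(e_c)=\ell(e_{c'})=q$. Every $\lambda_q$ vanishes on $e_1+e_2+e_3$ for every $e\in F$.

Suppose $|F|\ge\epsilon|E|$, and let $e\in F\cap E_q$ be the triple given by Theorem 4.2(b). Any derivation of $e_c$ that lies in $F$ has $\lambda_q(\alpha)+\lambda_q(\beta)=1$. Parts (a) and (b) then give
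$$2N^{\gamma'}(2/\epsilon)^{C'}\,\nu'[\lambda_q\ne0]\ge(\epsilon/2)^{C'} .$$
So $q$ is frequent, a contradiction. Each of the three pairs of classes therefore contributes at most $3\epsilon|E|$ triples. ∎

### 5.2 Tests

We eliminate the vertices of $V_1$. For $v\in V_1(E)$, let $\hat\pi_v$ be the equal mixture of two kinds of derivation.

- A *direct* derivation is drawn from $\pi_v$.
- An *indirect* derivation chooses a uniform triple $e^*$ containing $v$. It writes $v=(e^*_1+e^*_2+e^*_3)-e^*_2-e^*_3$ and substitutes independent derivations from $\pi_{e^*_2}$ and $\pi_{e^*_3}$.

Let $\Pi_v=\hat\pi_v^{\otimes s}$. For $\xi=(\alpha^a,\beta^a,\zeta^a)_{a\le s}$, write $\boldsymbol\alpha$ and $\boldsymbol\beta$ for the two tuples of shares. Their marginals under $\Pi_v$ are at most $L^{2s}\hat\nu$, for a probability measure $\hat\nu$ that does not depend on $v$. Indeed, take the $s$-th power of the equal mixture of $\nu$ and the law of $-\alpha-\alpha'$, where $\alpha,\alpha'\sim\nu$ are independent.

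Fix an intersection $f=\prod_a\mathbf 1[u^a_e\ge0]$. A *test* is a function
$$\phi_\xi(e)=x(e_2)\,y(e_3)\prod_{a\le s}\mathbf 1\Big[u^a_e-\sum_{e'}\zeta^a_{e'}u^a_{e'}+b_a\ge0\Big],$$
where $\xi$ consists of derivations of $e_1$, the functions $x,y$ are $\{0,1\}$-valued, and $b_a\in\mathbb R$. The weight of $e_1$ cancels in this expression. Extending $w$ linearly to $\mathbb Z^V$, we have
$$u_e-\sum_{e'}\zeta_{e'}u_{e'}=w(e_2)+w(e_3)+w(\alpha)+w(\beta)+\Big\langle\omega,\ z_e-\sum_{e'}\zeta_{e'}z_{e'}\Big\rangle. \tag{6}$$

Suppose that, for some $D$, the set $E$ is partitioned into at most $3|E|/D$ *groups*. Suppose also that the triples of each group $\Gamma$ share a vertex $v(\Gamma)\in V_1$. The *energy* of a test is
$$\mathcal E_\phi(\tau)=\sum_\Gamma\sum_\xi\Pi_{v(\Gamma)}(\xi)\Big(\s um_{e\in\Gamma}\tau_e\phi_\xi(e)\Big)^2 .$$

**Lemma 5.2.** *There is $P=\mathrm{poly}(Q)$ such that every intersection $f$ has a list of at most $P$ tests satisfying, for all $\tau\in[-1,1]^E$,*
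$$|\langle\tau,f\rangle|\le(11s+3)\,\epsilon|E|+\frac PD\sum_\phi\mathcal E_\phi(\tau).$$

*Proof.* Partition each vertex class according to its levels for the $s$ halfspaces. This partitions $E$ into $Q_1=(Q+1)^{3s}$ boxes. Let $\kappa=\epsilon/Q_1$.

A triple is *lost* if it is exceptional for one of the halfspaces. In addition, for each box, each $v\in V_1(E)$ and each $a$, consider the triples of the box at $v$ with $u^a_e>0$. We declare lost the $\lceil\kappa\deg v\rceil-1$ of them with the smallest $u^a_e$, or all of them if there are fewer. At most $11s\epsilon|E|$ triples are lost.

Fix a box and a vertex $v$ such that $f$ is nonzero on some triple of the box at $v$ that is not lost. Fix one of the halfspaces, and let $\ell_1,\ell_2,\ell_3$ be the levels of the box, which are finite. We will find a set of *good* derivations of $v$, of $\hat\pi_v$-measure at least $\kappa p^2/2$, that reproduce this halfspace.

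*Case 1: $\ell_1\le\max(\ell_2,\ell_3)$.* Put $t=t_{\ell_1}$. A non-exceptional triple of the box lies in a block after $E_{\ell_1}$, so $|u_e|\ge t$. The good derivations are the direct ones that lie in $E_1\cup\dots\cup E_{\ell_1}$. For these, $|\sum\zeta_{e'}u_{e'}|\le Mt$. So for some integer $|j|\le M$, the bias $b=jt$ makes the argument of the indicator equal to $u_e+\varrho$, with $0\le\varrho<t$. This has the sign of $u_e$.

*Case 2: $\ell_1>\max(\ell_2,\ell_3)$.* Put $t=t_{\ell_1-1}$. Again non-exceptional triples of the box have $|u_e|\ge t$. The good derivations are the indirect ones with two properties:

- $e^*$ is among the $\lceil\kappa\deg v\rceil$ triples of the box at $v$ with the smallest positive $u_e$;
- both substituted derivations lie in $E_1\cup\dots\cup E_{\ell_1-1}$.

For some $|j|\le2M$, the bias $b=jt$ makes the argument equal to $u_e-u_{e^*}+\varrho$, with $0\le\varrho<t$. If $e$ is not lost, then either $u_e\ge u_{e^*}$ or $u_e\le-t$. So the indicator is again correct.

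In both cases $t$ depends only on the box and the halfspace. For each box we list $(4M+1)^s$ tests, one for each choice of the integers $j$, with $x,y$ the indicators of the second and third sides of the box. Suppose all $s$ derivations in $\xi$ are good. Then one of these tests equals $f$ on the triples of the box at $v$ that are not lost, and it vanishes on triples at $v$ outside the box.

Now use the inequality $|Z|\le\kappa D+Z^2/(\kappa D)$ and average over good $\xi$. For a group $\Gamma$ at $v$ we get
$$\Big|\sum_{e\in\Gamma\cap\text{box}}\tau_ef(e)\Big|\le\#\{\text{lost triples in }\Gamma\cap\text{box}\}+\kappa D+\frac1{\kappa D}\Big(\frac2{\kappa p^2}\Big)^s\sum_\phi\sum_\xi\Pi_v(\xi)\Big(\sum_{e\in\Gamma}\tau_e\phi_\xi(e)\Big)^2,$$
where $\phi$ ranges over the tests of the box. For all other pairs of a box and a vertex, the first term alone bounds the left side. Summing over groups and boxes completes the proof. ∎

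## 6 Spectral Bounds

We now bound the energy of all tests at once. As in [CGL, BM], each matrix index takes one vertex from each of two triples. We use the reweighting of Hsieh, Kothari and Mohanty [HKM] to handle irregular degrees.

**Theorem 6.1.** *Let $E$ be as in Section 5, and let $m\ge\max(|E|,N)$. Suppose every pair of vertices lies in fewer than $T$ triples, and $|E|\ge K\sqrt{\mathrm{vol}(E)}$ for some $K\ge T$. Then $E$ has a certificate of cost*
$$O\Big(\epsilon+\frac{N^{4s\gamma}\,\mathrm{poly}(Q)\,T\sqrt{\log m}}{K}\Big)\,|E| .$$

*Proof.* Let $n_c=|V_c(E)|$, and rename the classes so that $n_1$ is smallest. Then $|E|\ge Kn_1$. Put $D=\lceil|E|/(Tn_1)\rceil\ge K/T$.

The triples at a vertex of $V_1$ form a bipartite multigraph on $V_2\times V_3$ with degrees below $T$. By König's theorem it is a union of $T$ matchings. Cut each matching into groups of size at most $D$. The number of groups is at most $Tn_1+|E|/D\le3|E|/D$, so Lemma 5.2 applies.

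*The bipartite instance.* Create an edge $g=(e,e',\xi)$ for each ordered pair of distinct triples in a group $\Gamma$ and each $\xi$ in the support of $\Pi_{v(\Gamma)}$. Give it weight $\mu(g)=\Pi_{v(\Gamma)}(\xi)$ and endpoints
$$\mathrm{left}\,g=(e_2,e'_3,\boldsymbol\alpha),\qquad\mathrm{right}\,g=(e'_2,e_3,\boldsymbol\beta).$$
The total weight is at most $|E|D$, and there are $N^{O(Ms)}$ vertices.

By (6), the product $\phi_\xi(e)\phi_\xi(e')$ consists of a function of the left endpoint, a function of the right endpoint, and $2s$ thresholds. The numerical vectors of these thresholds are known to the algorithm. Apply Lemma 3.1 to each threshold, with weights $\mu/(|E|D)$, error $\epsilon/(2sP^2)$, and exponent a small enough multiple of $\gamma/(Ms)$.

We obtain a dictionary $\mathcal D$ of size $m^{O(1)}$. For each fixed test, $\phi_\xi(e)\phi_\xi(e')$ is a sum of at most $R=N^{2s\gamma}\mathrm{poly}(Q)$ terms, up to an expected $\mu$-weighted error of $\epsilon|E|D/P^2$.

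*The certificate.* For $(v,v')\in V_2(E)\times V_3(E)$, let $\deg(v,v')$ count the ordered pairs of distinct triples $e,e'$ in a common group with $(e_2,e'_3)=(v,v')$. Put
$$\Delta=\frac{|E|D}{n_2n_3}\ge\frac{K^2}T .$$
Let $W$ be the diagonal matrix with entry $(\deg(v,v')+\Delta)\,\hat\nu(\boldsymbol\alpha)$ at index $(v,v',\boldsymbol\alpha)$, for $\boldsymbol\alpha$ in the support of $\hat\nu$. Then $\mathrm{Tr}\,W\le2|E|D$.

Let $Y=(Y_\Gamma)$ be a family of symmetric matrices, one indexed by each group. For $\psi\in\mathcal D$, let $A(Y,\psi)$ be the matrix to which each edge $g=(e,e',\xi)$ contributes $\mu(g)Y_{ee'}\psi(g)$ in position $(\mathrm{left}\,g,\mathrm{right}\,g)$. Put $\tilde A=W^{-1/2}AW^{-1/2}$. For $\{0,1\}$-vectors $x,y$ we have $|x^{\mathsf T}Ay|\le2|E|D\,\|\tilde A\|$. Define
$$\Phi(\tau)=P^2|E|\cdot\min_Y\Big(\frac1D+2R\max_{\psi\in\mathcal D}\|\tilde A(Y,\psi)\|\Big),$$
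where $Y$ has entries in $[-1,1]$ and every $Y_\Gamma-\tau_\Gamma\tau_\Gamma^{\mathsf T}$ is positive semidefinite. By taking Schur complements, this is a semidefinite program that is jointly convex in $(\tau,Y)$. Hence $\Phi$ is convex.

For any feasible $Y$ and any test,
$$\mathcal E_\phi(\tau)\le\sum_{\Gamma,\xi}\Pi_{v(\Gamma)}(\xi)\sum_{e,e'\in\Gamma}Y_{ee'}\phi_\xi(e)\phi_\xi(e')\le|E|+2R|E|D\max_\psi\|\tilde A(Y,\psi)\|+\mathrm{error}_\phi .$$
Here $\mathrm{error}_\phi$ is the approximation error above, which depends on neither $\tau$ nor $Y$. Lemma 5.2 now gives
$$\mathbb E\sup_\tau\big(|\langle\tau,f\rangle|-\Phi(\tau)\big)\le(11s+4)\,\epsilon|E| .$$

*Random labels.* Take $Y_\Gamma=\sigma_\Gamma\sigma_\Gamma^{\mathsf T}$ and fix $\psi$. Then $\tilde A=\sum_\Gamma\tilde A_\Gamma$ is a sum of independent matrices with mean zero.

A pair $(e,e')$ contributes one block, indexed by $(\boldsymbol\alpha,\boldsymbol\beta)$. Before normalization, its absolute row sums are at most $L^{2s}\hat\nu(\boldsymbol\alpha)$ and its absolute column sums are at most $L^{2s}\hat\nu(\boldsymbol\beta)$. By Schur's test, its norm after normalization is at most
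$$\frac{L^{2s}}{\sqrt{(\deg(e_2,e'_3)+\Delta)(\deg(e'_2,e_3)+\Delta)}} .$$
Since $\Gamma$ is a matching, its blocks occupy distinct block rows and distinct block columns. Therefore $\tilde A_\Gamma\tilde A_\Gamma^{\mathsf T}$ is bounded by a fixed diagonal matrix. That matrix has entry $L^{4s}/(\Delta(\deg(v,v')+\Delta))$ on the block rows used by $\Gamma$, and zero elsewhere. The sum of these diagonal matrices has norm at most $L^{4s}/\Delta$. The same holds for $\tilde A_\Gamma^{\mathsf T}\tilde A_\Gamma$.

We use the matrix Hoeffding inequality [Tro, Theorem 1.3]. It states that if $X_i$ are independent symmetric $q\times q$ matrices with mean zero, and $X_i^2\preceq B_i^2$ for fixed symmetric $B_i$, then
$$\Pr\Big[\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big]\le q\exp\Big(-\frac{t^2}{8\,\|\sum B_i^2\|}\Big).$$
Apply it to the symmetric dilations of the $\tilde A_\Gamma$, and take a union bound over $\mathcal D$. This gives
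$$\mathbb E\max_\psi\|\tilde A\|=O\big(L^{2s}\sqrt{\log m/\Delta}\big).$$
Substituting the bounds on $D$, $\Delta$, $R$ and $L$ completes the proof. ∎

### Proofs of Theorem 1.1 and Corollaries 1.2 and 1.3

*Proof of Theorem 1.1.* Choose $\gamma$ to be a small multiple of $\delta/(ks)$. Then choose $\gamma'$ so small that $Q$, and the factor $\mathrm{poly}(Q)$ in Theorem 6.1, are both at most $N^\gamma(2/\epsilon)^{O(1)}$. This is possible because the exponent in $\mathrm{poly}(Q)$ does not depend on $\gamma'$. Take $T$ from Corollary 3.2.

Given $m$ triples, remove stars for as long as possible. Afterwards every pair of vertices lies in fewer than $T$ triples.

While more than $\epsilon m$ triples remain, extract a piece as follows. Start with all remaining triples, and repeatedly restrict to a test box that increases $|E|/\mathrm{vol}(E)^{1/2+\gamma}$. Each step deletes a triple, so we reach a stable set $E$ in polynomial time. Remove it. Since the ratio never decreased,
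$$|E|\ge K\sqrt{\mathrm{vol}(E)},\qquad\text{where }K=\epsilon m/n^{k(1/2+\gamma)} .$$

Take
$$m=n^{k(1/2+\gamma)}N^{(6s+2)\gamma}(2/\epsilon)^{C_0}$$
for a sufficiently large constant $C_0$. Then $K\ge\max(T,Q)$, and Theorem 6.1 gives each piece $E$ a certificate of cost $O(\epsilon|E|)$. Corollary 3.2 handles the stars, and the zero function handles the remainder. The total cost is $O(\epsilon m)$. Since $N\le3n^{k/2}$, the theorem follows from Lemma 2.2 after rescaling $\epsilon$. ∎

*Proof of Corollary 1.2.* Order the $S$ units topologically, counting the output as a threshold unit. Once we fix which earlier units are active, the input to a unit is an affine function of $z$ and the embeddings. Whether the unit is active is then decided by a halfspace. So the network is a function of at most $2^S$ halfspaces. ∎

*Proof of Corollary 1.3.* Describe a $k$-sparse vector by the list of its signed nonzero coordinates, padded with blanks. This gives $k$ categorical features with $2n+1$ values each. ∎

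## 7 Lower Bounds

We adapt the reduction of [DLS] to every $k$. A $k$-XOR formula consists of clauses $\prod_{i\in S}a_i=b$ with $|S|=k$, over variables $a\in\{\pm1\}^n$. In a random formula, the sets $S$ and signs $b$ are independent and uniform.

A randomized algorithm *refutes* random formulas if it has two properties. It rejects a random formula with probability $1-o(1)$. And it accepts, with probability at least $9/10$, every formula in which some assignment satisfies $3/4$ of the clauses. No polynomial time algorithm is known to do this with $n^{k/2-\Omega(1)}$ clauses, and the sum-of-squares hierarchy needs $n^{\Omega(1)}$ levels [Gri, Sch].

**Theorem 7.1.** *Let $k\ge3$ and $0<\delta<k/2$. Suppose that the class with $d=0$ and $s=1$ can be learned in polynomial time to excess error $2^{-k-2}$ from $O(n^{k/2-\delta})$ examples. Then random $k$-XOR formulas with $n^{k/2-\delta/2}$ clauses can be refuted in polynomial time.*

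*Proof.* Generate an example by choosing a uniform clause $(S,b)$ and uniform signs $(x_i)_{i\in S}$. Its $k$ categorical features are the pairs $(i,x_i)$, and its label is $y=b\prod_{i\in S}x_i$. Run the learner, compute the error of its hypothesis exactly, and accept if this error is at most $1/2-2^{-k-2}$.

For an assignment $a$, let $h_a$ be $1$ if $\sum_{i\in S}a_ix_i\ge k$ and $-1$ otherwise. If $a$ satisfies a fraction $\lambda$ of the clauses, then $\mathbb E[y\,h_a]=2^{1-k}(2\lambda-1)$. For $\lambda\ge3/4$ this gives $\mathrm{opt}\le1/2-2^{-k-1}$, so we accept with probability at least $9/10$.

For a random formula, the learner sees an $o(1)$ fraction of the clauses. The signs of the other clauses are uniform and independent of its hypothesis. By Hoeffding's inequality its error is $1/2-o(1)$ with probability $1-o(1)$, and we reject. ∎
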